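# Who catches the bluffs? Learning in simplified three player Kuhn poker

Claude

*Autonomous unpublished manuscript*

## Abstract

For pot sizes $P>P^*\equiv(5+\sqrt{73})/2$, Billingham's simplified three player Kuhn poker (SKP) has three isolated equilibrium solutions, which differ in who catches the bettor's bluffs. We ask whether players who learn from their accumulated results can keep passing this job between them. Suppose that $P>5$, that each player's regret is at most $r$ in absolute value, and that each rarely takes an action whose cumulative payoff trails by more than $r$. We prove that, to within $O(r)$, cumulative play follows equilibrium solutions throughout and changes solution at most once. Consequently, the average strategy converges to a single Nash equilibrium under counterfactual regret minimisation (CFR) with simultaneous updates, under exponential weights with step size of order $n^{-1/2}$ in round $n$, and when the players use a mixture of the two. General no-regret play need not converge in this game.

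We then give an explicit Lyapunov function for the ordinary differential equation model of SKP, and classify the large time behaviour of every interior solution for all adjustment rates. Finally, in the unsimplified one-third street game, we show that $T$ iterations of simultaneous CFR give an $O(T^{-1/2})$-equilibrium when $2<P<P^*$. The same holds for larger pots once two of the averaged frequencies are set to zero.

## 1 Introduction

Poker strategies are usually computed by letting a no-regret algorithm, such as CFR [1], play against itself and averaging the result. With two players the average approaches equilibrium. With three there is no such guarantee, although CFR performs well numerically in three player Kuhn poker [2]. Learning can cycle even when each of three players has only two actions [3].

The known positive results need special structure. All no-regret play approaches equilibrium on average in zero sum polymatrix games [4], and approximately so in games close to these [5]. Optimistic algorithms have guarantees when a positively weighted sum of the regrets is always non-negative [6, 7]. There are convergence theorems for regret matching and its variants in potential games [8], including three player potential games with two actions each [9]. Mean-based learners reach a pure equilibrium in certain auctions by eliminating dominated bids [10]. The closest general theory relates no-regret and replicator dynamics to fictitious play [11, 12], but, as explained in [11], it needs two players or payoffs that are sums of pairwise terms.

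Billingham [13] introduced SKP as a test case for learning in a poker game with several equilibria. Player 3 bluffs, and the optional calls that keep her honest are made by Player 2 (Solution 1), by Player 1 (Solution 2) or by both (Solution 3). For $P>P^*$ the game is not a potential game, a zero sum polymatrix game or a game with non-negative weighted regret (see Section 3.3). From local analysis and numerical solutions of a differential equation model, Billingham concluded that play generically ends up oscillating about Solution 1 or Solution 2, with profits close to the equilibrium values. Similar observations about profits in a larger game appear in [14].

In this paper we ask how often the job of catching bluffs can change hands. After recalling the game in Section 2, we show in Section 3 (details in Appendices A and B) that, for a wide class of learning rules, the only possible change is a single move from Solution 3 to one of the other two. This gives convergence of CFR in SKP. We know of no earlier proof that CFR converges in a three player poker game. In Section 4 (details in Appendix C) we determine the global dynamics of the differential equation model, and in Section 5 (details in Appendix D) we treat the unsimplified game.

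## 2 Simplified one-third street, three player, Kuhn poker

Three players each receive one card from the deck A > K > Q > J and contest a pot of $P>5$ units. Only Player 3 may bet, and her bet is one unit. Players 1 and 2 then call or fold in turn. In SKP all decisions are prescribed except for three:

- Player 3 bluffs with J at frequency $b$.
- Player 1 calls with K at frequency $c$.
- Player 2, after a fold by Player 1, calls with Q at frequency $d$.

We will use the constants
$$
\kappa=\frac1{P+1},\quad \alpha=2\kappa,\quad q=6\kappa,\quad \beta=\frac2P,\quad \delta=\beta-\alpha,\quad \varepsilon=\delta+\kappa,\quad \gamma=\frac\delta\varepsilon=\frac2{P+2},
$$
and the *gains*
$$
g_b=(1-c)(1-d)-q,\qquad g_c=b-\beta,\qquad g_d=b(1-c)-\kappa(2-c). \tag{1}
$$
The ex-showdown expectations found in [13] can be written as
$$
24E_1=Pc\,g_c-(P-2)b,\qquad 24E_2=(P+1)d\,g_d+b(c+3)-2,\qquad E_3=-E_1-E_2. \tag{2}
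$$
The derivative of each player's expectation with respect to her own frequency is a positive constant times her gain.

Writing $p=(b,c,d)$, the equilibrium solutions [13] are
$$
S_1=(\alpha,0,1-q),\qquad S_2=(\beta,1-q,0),\qquad S_3=(\beta,\gamma,d^*),
$$
where
$$
d^*=1-\frac q{1-\gamma}=\frac{P^2-5P-12}{P(P+1)}.
$$
If $5<P<P^*$, only $S_1$ is an equilibrium. If $P=P^*$, then $S_2=S_3$ is a second one, and if $P>P^*$ all three are distinct equilibria. The constant $\lambda\equiv\varepsilon(1-q)-\delta=\kappa d^*$ has the sign of $P-P^*$.

## 3 Repeated play between learning players

### 3.1 A class of learning rules

A *play* is a measurable function $p:[0,T]\to[0,1]^3$. In discrete time, round $n$ occupies the interval $(n-1,n]$. For each frequency $\theta$, we define its *score* and *regret* by
$$
X_\theta(t)=\int_0^t g_\theta,\qquad R_\theta(t)=X_\theta(t)^+-\int_0^t\theta g_\theta ,
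$$
where $X^\pm=\max(\pm X,0)$. The score measures how much better it would have been always to bet (or call) than never to do so. Up to a constant factor, $R_\theta$ is the usual external regret.

We say that a play has *tolerance* $r>0$ if every frequency satisfies
$$
|R_\theta(t)|\le r\quad\text{for }0\le t\le T, \tag{A}
$$
$$
\int_{\{X_\theta<-r\}}\theta+\int_{\{X_\theta>r\}}(1-\theta)\le r. \tag{B}
$$
Condition (A) is a quantitative form of approach to the reduced Hannan set (see [11]). Condition (B) is a version of the mean-based property of [15].

Each player can ensure both conditions on her own, so the players need not use the same rule. We check the following examples in Appendix B. In each of them, updates are simultaneous.

- Regret matching [16] has $r=O(\sqrt T)$. Since nobody acts twice in a hand, CFR is regret matching applied to each frequency, and its output is the ordinary time average.
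- Exponential weights, with step size proportional to $n^{-1/2}$ in round $n$, has $r=O(\sqrt T\log T)$.
- If either rule is given bounded unbiased estimates of the gains, then $r=O(\sqrt T\log T)$ almost surely. A single dealt hand provides such estimates if the cards are shown afterwards.

### 3.2 Play changes equilibrium at most once

**Theorem 1.** *For each $P>5$ there is a constant $C$, depending only on $P$, such that every play of SKP on $[0,T]$ with tolerance $r$ has the following properties.*

1. *If $P<P^*$, then $\left|\int_0^tp-tS_1\right|\le Cr$ for all $t\le T$.*
2. *If $P\ge P^*$, there are $\tau\in[0,T]$ and $j\in\{1,2\}$ such that*
$$
\left|\int_0^tp-\min(t,\tau)\,S_3-(t-\tau)^+S_j\right|\le Cr\quad\text{for all }t\le T. \tag{3}
$$

*The same estimates hold for accumulated profits, that is, with $p$ replaced by $E_i(p)$ and each $S_k$ by $E_i(S_k)$.*

Every $\tau$ and $j$ can occur in (3), since playing $S_3$ until time $\tau$ and $S_j$ afterwards satisfies (A) and (B) for every $r$. Theorem 1 therefore describes all possible cumulative plays to within $O(r)$. Players 1 and 2 can share the calling for any length of time. Once one of them has been left with it, the other never takes it back.

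**Corollary 2.** *Let $P>5$, and suppose that a play on $[0,\infty)$ has tolerance $r(T)=o(T)$ on $[0,T]$. Then $T^{-1}\int_0^Tp$ converges to a single equilibrium solution, and the average profits converge to the expectations of that solution. If $r(T)=O(T^a)$ with $0<a<1$, the errors are $O(T^{a-1})$, with a constant that may depend on the play.*

In particular, simultaneous CFR converges at rate $T^{-1/2}$ for every $P>5$. There is also a guarantee that is uniform over plays. By Theorem 1, the average over at least one of $[0,T/2]$ and $[T/2,T]$ is within $4Cr/T$ of an equilibrium.

The proof starts from the relation
$$
g_d=(1-c)g_c+\varepsilon(\gamma-c). \tag{4}
$$
Condition (A) for Player 1 determines the integral of the first term on the right from her score. Player 2's score is therefore fixed by Player 1's score and by the amount by which Player 1's calling has fallen short of $\gamma$, whatever Player 3 has done. A large negative shortfall stops Player 2 from calling. The harder part is to show that a large positive shortfall can never be made up, because oscillations of the necessary size cannot develop.

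### 3.3 Why no-regret play is not enough

Let $P>P^*$. The following examples show that neither (B) nor the lower bound on regret in (A) can be omitted.

First, play $S_1$ and $S_2$ alternately, in blocks of rapidly increasing length. All regrets are identically zero, but the average does not converge.

Second, fix a small $\nu>0$ and define $d_0$ by $(1-\gamma)(1-d_0)=q+\nu^2$. In alternate rounds play $(\beta,\gamma+\nu,d_0-\nu)$ and $(\beta,\gamma-\nu,d_0+\nu)$. All scores are bounded, so (B) holds with $r$ constant. The regrets $R_b$ and $R_c$ are bounded, and $R_d=-\varepsilon\nu^2t+O(1)$. The average tends to $(\beta,\gamma,d_0)$, which is not an equilibrium.

The second example also shows that SKP is not strategically equivalent to a zero sum polymatrix game, and that every positively weighted sum of the regrets can be negative. SKP is not a potential game because it has no pure equilibrium.

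## 4 The ordinary differential equation model

The model studied in [13] is
$$
\dot b=k_3b(1-b)g_b,\qquad \dot c=k_1c(1-c)g_c,\qquad \dot d=k_2d(1-d)g_d, \tag{5}
$$
with constants $k_i>0$. Here we can describe the solution itself as well as its average. Let
$$
h_a(\theta)=-a\log\theta-(1-a)\log(1-\theta),\qquad \rho=(\gamma/c)^{k_2/k_1},
$$
$$
H=\frac{h_\beta(b)}{k_3}+\frac{h_{1-q}(c)}{k_1}-\frac{\log(1-d+d\rho)}{k_2}.
$$
The first two terms form the classical conserved quantity [17] of the two player game on the face $d=0$. The third is suggested by (4).

**Theorem 3.** *Let $P>5$ and $k_1,k_2,k_3>0$. Along every solution of (5) in $(0,1)^3$,*
$$
\dot H=\varepsilon(\gamma-c)(1-\rho)\,\frac{d(1-d)}{1-d+d\rho}\le0, \tag{6}
$$
*with equality only when $c=\gamma$. Exactly one of the following occurs as $t\to\infty$.*

1. *$c\to0$ exponentially, and the limit set is $S_1$ or one closed orbit around it in the face $c=0$.*
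2. *$P>P^*$, $d\to0$ exponentially, and the limit set is $S_2$ or one closed orbit around it in the face $d=0$.*
3. *$P>P^*$ and the solution tends to $S_3$.*

*Outcomes 1 and 2 occur on open sets of initial conditions. Outcome 3 occurs on the two-dimensional stable manifold of $S_3$, which has measure zero.*

This proves the picture proposed in [13]. In particular, no interior solution approaches a heteroclinic cycle, a chaotic set, or a cycle on which both $c$ and $d$ are positive.

For $P>P^*$ we also obtain a test for the outcome. Since $H\ge H(S_3)$ on the plane $c=\gamma$, a solution with $H<H(S_3)$ can never reach that plane. It has outcome 1 if $c<\gamma$ and outcome 2 if $c>\gamma$.

## 5 The unsimplified one-third street game

The one-third street game of [13] has seven free frequencies. Player 3 bluffs with J and Q at frequencies $b_J,b_Q$, and Player 1 calls with Q and K at frequencies $c_Q,c_K$. Player 2 calls after a fold at frequencies $d_Q,d_K$, and overcalls with K at frequency $o_K$. The remaining decisions are fixed as in [13].

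We now allow any $P>2$ and put $B=b_J+b_Q$. Each expectation in [13, Appendix A] is an affine function of that player's frequencies. Up to positive constant factors, the coefficients are
$$
\begin{aligned}
g_{b_J}&=(1-c_Q)(1-d_K)+(1-c_K)(1-d_Q)-q, & g_{b_Q}&=2-q-c_K-d_K,\\
g_{c_Q}&=b_J\{1-(1+\beta)o_K\}-\beta, & g_{c_K}&=B-\beta,\\
g_{d_Q}&=b_J(1-c_K)-\kappa(2-c_K), & g_{d_K}&=B-b_Jc_Q-\kappa(2-c_Q),\\
g_{o_K}&=(P+2)b_Jc_Q-c_Q-B.
\end{aligned} \tag{7}
$$
Tolerance is defined by (A) and (B) for all seven frequencies. An *$e$-equilibrium* is a strategy profile from which no player can gain more than $e$ by deviating.

**Theorem 4.** *For each $P>2$ there is a constant $C$ with the following property. Let $\bar p$ be the average of a play on $[0,T]$ with tolerance $r$.*

1. *If $P<P^*$, or if $b_Q\ge b_J$ throughout the play, then $\bar p$ is a $Cr/T$-equilibrium.*
2. *In every case, setting $c_Q=o_K=0$ in $\bar p$ gives a $Cr/T$-equilibrium.*

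Part 1 covers simultaneous CFR for $2<P<P^*$, including the standard pot $P=3$. It covers exponential weights for all $P>2$ if Player 3 uses the same step sizes for both cards, because $g_{b_Q}\ge g_{b_J}$. For CFR with $P\ge P^*$ we obtain only part 2.

## 6 Conclusions

In SKP, small absolute regret and the avoidance of clearly trailing actions together force cumulative play to follow the equilibrium solutions, with at most one change of solution. This gives convergence of standard learning rules in a three player game where the no-regret property alone does not. It also explains why oscillating players earn equilibrium profits. The same relation between the two callers' gains gives the global dynamics of the differential equation model.

We have not determined which equilibrium CFR selects when $P>P^*$. Nor do we make any claim about rules that discard part of the score, such as CFR$^+$ or the finite memory difference equation model of [13]. Simulations of that model with long estimation periods and fast adjustment show both callers remaining active, which suggests that forgetting can change the answer.

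## Appendix A. Simplified Kuhn poker: At most one change of equilibrium

We prove Theorem 1 and Corollary 2. Constants implied by $O(r)$ depend only on $P$ unless we say otherwise.

### A.1 Identities

Write $x,y,z$ for $X_b,X_c,X_d$. These vanish at $t=0$ and are 1-Lipschitz. Define Player 1's shortfall by
$$
w(t)=\int_0^t\varepsilon(\gamma-c)=\int_0^t\{\delta(1-c)-\kappa c\}.
$$
Integrating (4) and using (A) for $c$ gives
$$
|z-(w-y^-)|\le r. \tag{8}
$$
Direct expansion of (1) shows that
$$
(b-\beta)g_b+(c-1+q)g_c=d(1-c)(\beta-b), \tag{9}
$$
$$
(b-\alpha)g_b+(d-1+q)g_d=\kappa c\,(1+q-d-6b), \tag{10}
$$
$$
(b-\beta)g_b+qg_c-(1-d)g_d=-(1-d)(\delta-\varepsilon c). \tag{11}
$$
By (A), the integrals of (9), (10) and (11) over $[0,t]$ are, respectively, within $2r$ of
$$
\begin{aligned}
U&=(1-\beta)x^++\beta x^-+qy^++(1-q)y^-,\\
V&=(1-\alpha)x^++\alpha x^-+qz^++(1-q)z^-,\\
F&=(1-\beta)x^++\beta x^-+qy+z^-.
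\end{aligned}
$$
The functions $U$ and $V$ have the form of the usual duality gaps for the two player games on the faces $d=0$ and $c=0$. Since $F=U-y^-+z^-$, (8) shows that
$$
F=U+O(r)\quad\text{whenever } w=O(r). \tag{12}
$$

An *excursion* is a connected component of $\{t\in[0,T]:w(t)>3r\}$. It begins at a time when $w=3r$, and we call it *complete* if it also ends at such a time. Only an excursion containing $T$ is incomplete.

By (8), at each time in an excursion either $y<-r$ or $z>r$. Hence (B) gives $\int c(1-d)\le2r$ over the excursion. If the excursion begins at $s$, it follows that for all $u$ in its closure
$$
F(u)-F(s)=-\delta\int_s^u(1-d)+O(r), \tag{13}
$$
$$
x(u)-x(s)=\int_s^u(1-d)-q(u-s)+O(r). \tag{14}
$$

### A.2 An excursion on which Player 2 rarely folds is low

**Lemma 5.** *If $\int(1-d)\le Kr$ over an excursion, then $w=O(r)$ on it, with a constant that depends only on $P$ and $K$.*

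*Proof.* Let the endpoints be $s<t$. By (B), the part of $[s,t]$ on which $z<-r$ has measure at most $(K+1)r$. If $t-s\le(K+2)r$, the result follows because $w$ is Lipschitz. Otherwise every point of $[s,t]$ is within $(K+2)r$ of a point where $z\ge-r$, so $z\ge-O(r)$ on $[s,t]$. Since $w(s)=3r$, (8) then gives $y(s)\ge-O(r)$.

By (14), $x(u)=x(s)-q(u-s)+O(r)$. Let $m$ be the point of $[s,t]$ closest to $s+x(s)/q$. Outside a set of measure $O(r)$, we have $x>r$ on $[s,m]$ and $x<-r$ on $[m,t]$. Condition (B) gives
$$
\int_s^m(1-b)=O(r),\qquad \int_m^tb=O(r).
$$

On $[s,m]$ we now have $y(u)\ge(1-\beta)(u-s)-O(r)$, so (B) gives $\int_s^m(1-c)=O(r)$. As $\dot w\le\delta(1-c)$, we find that $w=O(r)$ on $[s,m]$, and $z(m)\le O(r)$ by (8).

On $[m,t]$, the inequality $g_d\le b-\kappa$ gives $z(t)\le O(r)-\kappa(t-m)$. Since $z(t)\ge-O(r)$, we have $t-m=O(r)$, and so $w=O(r)$ there too. ∎

### A.3 Large oscillations cannot develop

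**Lemma 6.** *$U(t)=O(r)$ whenever $w(t)\le3r$.*

*Proof.* Let $M$ be the maximum of $U$ on the compact set $\{w\le3r\}$, attained at $t_1$. We may assume that $M/r$ exceeds a sufficiently large constant. The implied constants below do not depend on this choice.

Let $t_0$ be the last time in $[0,t_1]$ at which
$$
x\le r,\qquad y\le r,\qquad z\ge-r. \tag{15}
$$
It exists because (15) holds at time zero. The right-hand side of (9) is at most $\min(1-b,1-c,d)$, and at each time in $(t_0,t_1]$ one of the inequalities (15) fails. By (B), the integral of (9) over any subinterval of $[t_0,t_1]$ is at most $3r$. Therefore
$$
U\ge M-O(r)\quad\text{on }[t_0,t_1]. \tag{16}
$$
In particular, $x^-(t_0)+y^-(t_0)\ge M-O(r)$.

We claim that some complete excursion ends in $[t_0-6r/\kappa,\,t_1]$ and contains a point where $w\ge\kappa M/2-O(r)$. There are two cases.

- Suppose that $y^-(t_0)\ge x^-(t_0)$. By (8) and (15), $w(t_0)\ge y^-(t_0)-2r\ge M/2-O(r)$. Take the excursion that contains $t_0$.
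- Suppose that $x^-(t_0)>y^-(t_0)$, and put $\xi=x^-(t_0)-r\ge M/2-O(r)$. Since $x$ is 1-Lipschitz, $t_0>\xi$ and $x<-r$ on $(t_0-\xi,t_0]$. Using (B), (15) and $g_d\le b-\kappa$, we obtain $z(t_0-k)\ge\kappa k-2r$ for $0\le k\le\xi$. By (8), $w(t_0-k)\ge\kappa k-3r$. The times $t_0-k$ with $6r/\kappa<k\le\xi$ therefore lie in a single excursion, which we take.

In both cases the excursion ends no later than $t_1$, because $w(t_1)\le3r$. This proves the claim.

Let this excursion have endpoints $s<t$. Then $U(s)\le M$ by the definition of $M$. Also $U(t)\ge M-O(r)$, by (16) and the fact that $U$ is 2-Lipschitz. From (12) and (13),
$$
\delta\int_s^t(1-d)=U(s)-U(t)+O(r)\le O(r).
$$
Lemma 5 now shows that $w=O(r)$ on the excursion, and hence $M=O(r)$. ∎

### A.4 Play during an excursion is Solution 1

Let an excursion begin at $s$. By Lemma 6 and (8), $x$, $y$ and $z$ are all $O(r)$ at time $s$. Note that
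$$
F+\delta x=(1-\alpha)x^++\alpha x^-+qy+z^-\ge qy.
$$
Adding $\delta$ times (14) to (13) therefore gives
$$
y(u)\le-\delta(u-s)+O(r)
$$
throughout the excursion. By (B), $\int_s^uc=O(r)$.

This has two consequences. First, $w(u)=\delta(u-s)+O(r)$, so every complete excursion has length $O(r)$. Second, (10) gives $V(u)=O(r)$, so $x(u)$ and $z(u)$ are $O(r)$. By (1), this means that $\int_s^u(1-d-q)$ and $\int_s^u(b-\alpha)$ are $O(r)$. Thus
$$
\int_s^up=(u-s)S_1+O(r). \tag{17}
$$

Let $\sigma$ be the start of the incomplete excursion if there is one, and let $\sigma=T$ otherwise. Equation (17) describes the play on $[\sigma,T]$. Lemma 6 and the bound on the lengths of complete excursions give
$$
x=O(r),\qquad y=O(r),\qquad w\le O(r)\qquad\text{on }[0,\sigma]. \tag{18}
$$

### A.5 Solutions 2 and 3

Suppose that $w<-2r$ on an interval $(s,u)\subset[0,\sigma]$. Then $z<-r$ there by (8), so $\int_s^ud\le r$. Together with (1) and (18), this gives
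$$
\int_s^up=(u-s)S_2+O(r),\qquad w(u)-w(s)=-\lambda(u-s)+O(r). \tag{19}
$$
Let $\tau$ be the last time in $[0,\sigma]$ at which $w\ge-2r$. Then (19) describes the play on $[\tau,\sigma]$. Note that $\tau=\sigma$ if $\sigma<T$.

If $(s,t)$ is a component of $\{w<-2r\}$ in $[0,\tau]$, then $w(s)=w(t)=-2r$. By (19), $\lambda(t-s)=O(r)$, and a second use of (19) gives $w=O(r)$ on $(s,t)$. Hence $w$, $x$, $y$, $z$ and $F$ are all $O(r)$ on $[0,\tau]$.

For $u\le\tau$, the bounds on $y$, $w$ and $F$ give, in turn,
$$
\int_0^u(b-\beta)=O(r),\qquad\int_0^u(\gamma-c)=O(r),\qquad\int_0^u(1-d)(\gamma-c)=O(r).
$$
Since $g_b=(1-\gamma)(d^*-d)+(1-d)(\gamma-c)$, the bound on $x$ then gives $\int_0^u(d-d^*)=O(r)$. Therefore
$$
\int_0^up=uS_3+O(r)\qquad\text{for }u\le\tau. \tag{20}
$$
Equations (17), (19) and (20) prove (3), with $j=1$ if $\sigma<T$ and $j=2$ otherwise.

If $P<P^*$, then $d^*<0$ and $\lambda<0$. Since $d\ge0$, (20) forces $\tau=O(r)$. Since $w(\sigma)\le w(\tau)$, (19) forces $\sigma-\tau=O(r)$. Part 1 of the theorem now follows from (17).

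Finally, we have shown that $y^+$ and $z^+$ are $O(r)$ on all of $[0,T]$. By (A), $\int_0^tcg_c$ and $\int_0^tdg_d$ are $O(r)$. On substituting $bc=cg_c+\beta c$ in (2), each $E_i$ becomes an affine function of $p$ plus multiples of $cg_c$ and $dg_d$. These two products vanish at every $S_k$, so the statement about profits follows. This proves Theorem 1. ∎

### A.6 Convergence of the average

For $P<P^*$, Corollary 2 is immediate, so let $P\ge P^*$. If $\left|\int_0^mp-mS_3\right|\le Cr(2m)$ for all large $m$, the average tends to $S_3$ at the stated rate.

Otherwise there are arbitrarily large $m$ for which Theorem 1, applied on $[0,2m]$, has $\tau<m$ and $S_j\ne S_3$. For such $m$,
$$
\left|\int_m^tp-(t-m)S_j\right|\le2Cr(2m)\qquad\text{for }m\le t\le2m. \tag{21}
$$
We show that, once $m$ is large enough, (21) implies the same statement with $2m$ in place of $m$ and the same $j$.

Apply Theorem 1 on $[0,4m]$, obtaining $\tau'$ and $j'$. The average over $[m,2m]$ is within $o(1)$ of $S_j$. It is also within $o(1)$ of a point on the segment from $S_3$ to $S_{j'}$, and this point is $S_3$ if $\tau'\ge2m$. Now $S_1$ has $b=\alpha$, whilst $S_2$ and $S_3$ have $b=\beta$. Hence $S_j$ is at a positive distance from the segment unless $j'=j$. We conclude that $j'=j$ and $\tau'<2m$, which gives (21) for $2m$.

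Summing over the intervals $[2^km,2^{k+1}m]$ gives $\int_0^Tp=TS_j+o(T)$. The error is $O(T^a)$ if $r(T)=O(T^a)$. The statement about profits follows from the last paragraph of Section A.5. ∎

## Appendix B. Tolerance of standard learning rules

These estimates are standard, and we include them for completeness. Fix a frequency $\theta$ whose gains $g_n$ satisfy $|g_n|\le\Gamma$. Its score and regret change by at most $\Gamma$ during a round. At the cost of adding $\Gamma$ to $r$, it is therefore enough to check (A) at integer times and (B) with the score at the start of each round.

**Regret matching.** Put $u_n=\sum_{i\le n}(1-\theta_i)g_i$ and $v_n=-\sum_{i\le n}\theta_ig_i$, so that $X=u-v$ and $R=\max(u,v)$. The rule is $\theta_{n+1}=u_n^+/(u_n^++v_n^+)$, or $1/2$ if the denominator vanishes. It gives
$$
u_n^+(u_{n+1}-u_n)+v_n^+(v_{n+1}-v_n)=0. \tag{22}
$$
It follows that $(u_n^+)^2+(v_n^+)^2\le\Gamma^2n$, so $R\le\Gamma\sqrt T$.

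The first nonzero pair $(u_n,v_n)$ has a positive entry. By (22), so does every later pair, and hence $R\ge0$. If $X<-\Gamma\sqrt T$, then $u<0<v$ and the next frequency is $0$. The case $X>\Gamma\sqrt T$ is symmetric.

**Exponential weights.** Put $\eta_n=\eta/\sqrt n$ and $\phi_n(X)=\eta_n^{-1}\log(1+e^{\eta_nX})$. The rule is $\theta_n=\phi_n'(X(n-1))$. We have
$$
0\le\phi_n-X^+\le\frac{\log2}{\eta_n},\qquad 0\le\phi_{n+1}-\phi_n\le\left(\frac1{\eta_{n+1}}-\frac1{\eta_n}\right)\log2,
$$
and $\phi_n(X(n))-\phi_n(X(n-1))=\theta_ng_n+O(\eta_n\Gamma^2)$. Summing gives $|R|=O(\sqrt T)$. An action that trails by more than $\eta_T^{-1}\log T$ has probability at most $1/T$, which gives (B).

**Estimated gains.** Suppose that a rule uses bounded estimates $\hat g_n$ whose conditional means, given the past, are $g_n$. The bounds above hold for the estimated scores and regrets. By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, the sums $\sum_{i\le n}(\hat g_i-g_i)$ and $\sum_{i\le n}\theta_i(\hat g_i-g_i)$ are almost surely $O(\sqrt{n\log n})$. This gives the stated tolerance.

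If the cards are shown after each hand of SKP, then each of $b$, $c$, $b(1-c)$ and $(1-c)(1-d)$ is a constant multiple of the probability of an observable event. For example, $(1-c)(1-d)/24$ is the probability that Players 3, 1 and 2 hold A, K and Q and both callers fold. The indicators of these events give bounded unbiased estimates of (1).

## Appendix C. The differential equation model: Global dynamics

We prove Theorem 3.

### C.1 The Lyapunov function

Let $\ell(\theta)=\log\{\theta/(1-\theta)\}$. For a frequency with rate constant $k$, the time derivatives of $\ell(\theta)$ and $h_a(\theta)$ are $kg_\theta$ and $k(\theta-a)g_\theta$. In this appendix, $U$, $V$ and $w$ denote smooth counterparts of the functions in Appendix A:
$$
U=\frac{h_\beta(b)}{k_3}+\frac{h_{1-q}(c)}{k_1},\qquad V=\frac{h_\alpha(b)}{k_3}+\frac{h_{1-q}(d)}{k_2},\qquad w=\frac{\ell(d)}{k_2}-\frac{\log c}{k_1}.
$$
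We also put
$$
v=w-\frac{\varepsilon\ell(b)}{k_3},\qquad L=\frac{h_\alpha(b)}{k_3}+\frac{q\ell(c)}{k_1}-\frac{\log d}{k_2}.
$$
Then $\dot U$ and $\dot V$ are the right-hand sides of (9) and (10), and
$$
\dot w=\varepsilon(\gamma-c),\qquad \dot v=-\lambda+\varepsilon d(1-c),\qquad \dot L=\kappa c(1-d)-q\delta. \tag{23}
$$
We can write
$$
H=\left\{U-\frac{\log(1-d)}{k_2}\right\}-\frac1{k_2}\log\left(1+\gamma^{k_2/k_1}e^{k_2w}\right).
$$
By (4) and (9), the term in braces has derivative $d\cdot\dot w$. The term subtracted has derivative $\dot w\,d\rho/(1-d+d\rho)$. This proves (6), since $\gamma-c$ and $1-\rho$ have opposite signs.

On the open faces $d=0$ and $c=0$, the functions $U$ and $V$ respectively are conserved and strictly convex, and they tend to infinity at the edges. Each level set is therefore the rest point of that face or a single closed orbit.

### C.2 Capture by the face $d=0$

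**Lemma 7.** *If $U$ is bounded and $d\to0$ along a sequence of times tending to infinity, then outcome 2 occurs. The initial conditions with outcome 2 form an open set.*

*Proof.* Let $U\le U_0$ along the sequence. On the set $\{U\le U_0+1\}$, the difference $v-\ell(d)/k_2$ is bounded. If $\lambda\le0$, then $v$ is non-decreasing, which contradicts $d\to0$. Hence $\lambda>0$, that is, $P>P^*$.

Start at any point with $U\le U_0$ and $d=d_0$ small. For as long as $U\le U_0+1$ and $d\le\lambda/(2\varepsilon)$, (23) gives $d(t)\le Kd_0e^{-k_2\lambda t/2}$, with $K$ independent of the starting point. Since $|\dot U|\le d$, neither bound is ever reached if $d_0$ is small enough.

Thus $d\to0$ exponentially and $U$ converges. The limit set is a nonempty invariant subset of one level set of $U$ in the face $d=0$, which is outcome 2. Every solution with outcome 2 enters the interior of such a capturing set, so openness follows. ∎

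### C.3 Solutions that eventually stay on one side of $c=\gamma$

In this case $w$ is eventually monotonic, and there are three possibilities.

- **$w$ converges.** We use the fact that a convergent function with a uniformly continuous derivative has derivative tending to zero. Applied to $w$ this gives $c\to\gamma$, and applied to $c$ it gives $b\to\beta$. By the definition of $w$, $d$ has a limit in $(0,1)$. The limit point is an interior rest point, so outcome 3 occurs.
- **$w\to-\infty$.** Eventually $c>\gamma$, so $\rho<1$ and $U\le H\le H(0)$. Also $\ell(d)\le k_2w$, so $d\to0$. Lemma 7 applies.
- **$w\to+\infty$.** Then $(1-d)c^{k_2/k_1}\le e^{-k_2w}\to0$, so $c(1-d)\to0$ and $\dot L\to-q\delta$. Since $L\ge q\ell(c)/k_1$, $c$ tends to zero exponentially. By (10), $V$ converges, and outcome 1 occurs.

### C.4 Solutions that keep returning to $c=\gamma$

Suppose that $c(t_n)=\gamma$ with $t_n\to\infty$. Then $H(t_n)=U(t_n)\ge0$. Hence $H$ converges, and $U(t_n)$ and $\ell(b(t_n))$ are bounded. Pass to a subsequence on which $d(t_n)\to d_\infty$. If $d_\infty=0$, Lemma 7 applies.

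If $0<d_\infty<1$, the limit set contains an interior point. Along the orbit of any such point $H$ is constant, so $c\equiv\gamma$ by (6). This forces $b\equiv\beta$ and then $d\equiv d^*$. Thus $S_3$ is the only interior point of the limit set. The limit set is connected, so outcome 3 occurs.

It remains to exclude $d_\infty=1$. Let $s_n\ge0$ be the least time such that $d\ge1-q/2$ on $[s_n,t_n]$. Since $\ell(d)$ has a bounded derivative, $t_n-s_n\to\infty$. On this interval $g_b\le-q/2$, so
$$
\ell(b(t))\ge\ell(b(t_n))+\tfrac12k_3q\,(t_n-t).
$$
Hence $b\ge(1+\beta)/2$ on $[s_n,t_n]$, except on a final interval of bounded length. Integrating the equation for $\ell(c)$ backwards from $t_n$ gives $c(s_n)\to0$. In particular, $s_n\to\infty$ and $d(s_n)=1-q/2$ for large $n$.

On $[s_n,s_n+1]$, $c$ tends to zero uniformly whilst $d$ stays in a fixed compact subset of $(0,1)$. By (6), $\dot H+\delta(1-d)\to0$ uniformly there. So $H$ falls by at least a fixed positive amount on each of these intervals for large $n$, which contradicts its convergence.

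### C.5 The basins of attraction

For $P\le P^*$, every interior solution has outcome 1. Let $P>P^*$. In outcome 1, $H=(q/k_1)\log c+O(1)\to-\infty$, so the solution enters the open set $\{H<H(S_3),\ c<\gamma\}$. This set is forward invariant. Outcome 3 is impossible in it, and so is outcome 2, because $1-q>\gamma$. The initial conditions with outcome 1 therefore form an open set.

In the coordinates $(\ell(b)/k_3,\ell(c)/k_1,\ell(d)/k_2)$, the Jacobian at $S_3$ has rows $(0,-a_1,-a_2)$, $(a_3,0,0)$ and $((1-\gamma)a_3,-a_4,0)$, with all $a_i>0$. Its characteristic polynomial is
$$
\mu^3+a_3\{a_1+(1-\gamma)a_2\}\mu-a_2a_3a_4 .
$$
This has one positive root and a complex pair with negative real part, as noted in [13]. The stable manifold theorem completes the proof. ∎

## Appendix D. One-third street Kuhn poker: Convergence of the average

We prove Theorem 4. Write $[\theta,a]=(\theta-a)g_\theta$. By (A),
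$$
\int_0^t[\theta,a]=(1-a)X_\theta^++aX_\theta^-+O(r). \tag{24}
$$
We will also use the following consequence of (B). If $X_\theta(t)\le-\mu t+O(r)$ for all $t$, with $\mu>0$ depending only on $P$, then $\int_0^T\theta=O(r)$.

A player's best possible gain from deviating is a positive linear combination of the quantities $g_\theta^+-\theta g_\theta$ for her own frequencies. It is therefore enough to show that each of these is $O(r/T)$ at the profile in question.

### D.1 $2<P<5$

Expanding (7) gives
$$
\begin{aligned}
&[b_J,0]+[b_Q,\alpha]+[c_K,0]+[d_Q,0]+[d_K,2-q]+(q-1)[c_Q,0]\\
&\quad=-\delta c_K-\kappa d_Q(2-c_K)-c_Q\big\{\kappa(1-d_K)+(q-1)\big(\beta-\kappa+(1+\beta)b_Jo_K\big)\big\}.
\end{aligned}
$$
Here $1<q<2$ and $\beta>\kappa$. After integrating, using (24) and moving everything to the left, we have a sum of non-negative terms equal to $O(r)$. Each term is therefore $O(r)$.

In particular, the integrals of $c_K$, $d_Q$ and $c_Q$ are $O(r)$, as are $X_{b_Q}$ and $X_{d_K}$. Hence
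$$
\int_0^td_K=(2-q)t+O(r),\qquad\int_0^tB=\alpha t+O(r).
$$
It follows that $X_{o_K}=-\alpha t+O(r)$, so $\int_0^To_K=O(r)$.

At $\bar p$, the gains of $b_J$, $b_Q$ and $d_K$ are $O(r/T)$. The other four frequencies are $O(r/T)$, and their gains are bounded above by $O(r/T)$. This remains true when $c_Q$ and $o_K$ are set to zero, which proves both parts of the theorem in this range.

### D.2 $P\ge5$

Now $0<q\le1$, and we use
$$
[b_J,0]+[b_Q,\beta]+[c_K,1-q]+[d_Q,0]+[d_K,1]=-\kappa d_Q(2-c_K)-(1-d_K)(\delta+\kappa c_Q).
$$
As before, the integrals of $d_Q$ and $1-d_K$ are $O(r)$. So are $X_{b_J}^+$, $X_{b_Q}$, $X_{c_K}^+$, $X_{d_Q}^+$ and $X_{d_K}^-$, and so is $X_{c_K}^-$ if $P>5$. In particular,
$$
\int_0^tc_K=(1-q)t+O(r),\qquad\int_0^tB\le\beta t+O(r), \tag{25}
$$
with equality in the second estimate if $P>5$.

Condition (A) for $b_J$ gives $\int_0^tb_Jg_{b_J}=O(r)$, that is, $\int_0^tb_J(1-c_K)=q\int_0^tb_J+O(r)$. The bound on $X_{d_Q}^+$ then becomes
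$$
q\int_0^tb_J\le\kappa(1+q)t+O(r). \tag{26}
$$

Suppose that one of the hypotheses of part 1 holds. The inequality $\kappa(1+q)/q<\beta$ is equivalent to $P<P^*$. If instead $b_Q\ge b_J$, then (25) gives $\int_0^tb_J\le\beta t/2+O(r)$. In either case,
$$
X_{c_Q}(t)\le\int_0^t(b_J-\beta)\le-\mu t+O(r)
$$
for some $\mu>0$, so $\int_0^Tc_Q=O(r)$. The bound on $X_{d_K}^-$ now gives $\int_0^tB\ge\alpha t-O(r)$. Hence $X_{o_K}\le-\alpha t+O(r)$ and $\int_0^To_K=O(r)$. Part 1 therefore follows from part 2.

To prove part 2, note that $\bar B\ge\alpha-O(r/T)$ in every case. For $P>5$ this follows from equality in (25), and for $P=5$ from the previous paragraph. At the profile obtained from $\bar p$ by setting $c_Q=o_K=0$:

- The gains of $b_J$ and $b_Q$ are $O(r/T)$, by (25).
- The gain of $c_K$ is $O(r/T)$ if $P>5$. If $P=5$, it is bounded above by $O(r/T)$, and $c_K=O(r/T)$.
- The gains of $c_Q$, $d_Q$ and $o_K$ are bounded above by $O(r/T)$, by (7), (25) and (26). These three frequencies are $O(r/T)$.
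- The gain of $d_K$ is at least $-O(r/T)$, and $d_K=1-O(r/T)$.

Thus $g_\theta^+-\theta g_\theta=O(r/T)$ for all seven frequencies, as required. ∎
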